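\documentclass[a4paper, reqno, 10pt]{amsart}

\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}

\title[PAGTC and conditional expectations]{Past-aware centrality and conditional expectations:\\ a short proof of the $r/(2r-1)$ guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Zigliotto's \emph{past-aware game-theoretic centrality} (PAGTC) algorithm for choosing $r$ nodes of a network. On normalized monotone submodular objectives, it is known to attain at least $r/(2r-1)$ times the optimal value. We give a short, self-contained proof of this theorem. A bijection shows that, once a dummy node is adjoined to the network, the algorithm is an instance of the method of conditional expectations. The recurrence at the center of the original proof is then replaced by the fact that a maximum is at least a mean. A separate example shows that the constant is best possible for every~$r$.
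\end{abstract}

\maketitle

\section{Introduction}

In facility location and influence maximization, one looks for $r$ nodes of a network whose joint value, measured by a set function $f$, is as large as possible. The greedy algorithm picks them one by one, according to what each adds to those already picked. When $f$ is monotone and submodular, this secures a fraction $1-1/e$ of the optimum~\cite{NWF}.

Zigliotto~\cite{Z} proposed a rule that looks ahead. It pads the partial solution at random to $r-1$ nodes and ranks each candidate by the average amount it adds to the padded set, a score called \emph{past-aware game-theoretic centrality} (PAGTC). The main guarantee of that work~\cite[Thm.~2]{Z} is an approximation ratio of $r/(2r-1)$ in the monotone submodular case. The difficulty is to compare the random padded sets with the set that the algorithm eventually returns. The original proof, the only one we know of, conditions on whether the selected node lies in the padding and introduces the mean score of the remaining nodes. From this it derives an exact recurrence, unrolls it, and compares the weights of consecutive steps to make the sum telescope.

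Here we obtain the same comparison without that computation. After adjoining one node of no value, we show that each PAGTC step maximizes the mean of $f$ over the $r$-sets containing the partial solution. This mean therefore never decreases, and at the last step it equals the value of the output.

Both tools have earlier sources. Fixing random choices one at a time so that an expectation does not decrease is the \emph{method of conditional expectations}~\cite{ES, AS}. Adjoining a dummy player, in order to write an expected marginal contribution as a difference of two averages, is a device used by Wang and Jia~\cite{WJ} to estimate Shapley values; see also Li and Yu~\cite{LY} for more general values. The passage from the comparison to the ratio follows the outline of~\cite{Z}, which builds on~\cite{NWF}. Our contribution is to identify the PAGTC algorithm with the method of conditional expectations, and to show that its guarantee is tight.

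We fix notation in Section~\ref{s:notation}. Section~\ref{s:algorithm} describes the algorithm and proves the comparison. Section~\ref{s:bound} deduces the guarantee and gives the matching example, and Section~\ref{s:conclusions} closes with two questions. The proofs rely on no external result.

\subsection{Notation}
\label{s:notation}

Throughout, $V$ is a finite set of nodes, $f:2^V\to\mathbb R$ is the objective, and the budget $r$ is an integer with $0<r<|V|$. The edges of the network play no role. An \emph{$r$-set} is a set with $r$ elements, and $S^*$ denotes an $r$-set in $V$ that maximizes~$f$. We write
\[
S+u=S\cup\{u\},\qquad f(u|S)=f(S+u)-f(S),
\]
so that $f(u|S)=0$ when $u\in S$. The function $f$ is \emph{monotone} if all the marginal contributions $f(u|S)$ are nonnegative. Random sets are printed in boldface.

\section{The PAGTC Algorithm}
\label{s:algorithm}

\subsection{Definition of the selection rule}

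We only need the score that drives the algorithm, denoted by $\phi_f^{\delta_{r-1}}$ in~\cite{Z}.

\begin{definition}
Let $P\subseteq V$ with $|P|<r$, and let $u\in V\setminus P$. The \emph{PAGTC score} $\phi(u|P)$ is the mean of $f(u|T)$ over the $(r-1)$-sets $T$ with $P\subseteq T\subseteq V\setminus\{u\}$.
\end{definition}

Algorithm~\ref{a:pagtc} repeatedly selects a node of highest score, with ties broken arbitrarily.

\begin{algorithm}[ht]
\caption{The PAGTC algorithm of~\cite{Z}.}
\label{a:pagtc}
\begin{algorithmic}
\State $S_0\gets\varnothing$
\For{$k=1,\dots,r$}
  \State choose $u_k\in\argmax_{u\in V\setminus S_{k-1}}\phi(u|S_{k-1})$
  \State $S_k\gets S_{k-1}+u_k$
\EndFor
\State\Return $S_r$
\end{algorithmic}
\end{algorithm}

For $1\le k\le r$, let $\bm T_k$ be uniformly distributed over the $(r-1)$-sets $T$ with $S_{k-1}\subseteq T\subseteq V$. For $u\in V\setminus S_{k-1}$ we have
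\[
\E\bigl[f(u|\bm T_k)\bigr]=\mathbb P[u\notin\bm T_k]\,\phi(u|S_{k-1}),
\]
and by symmetry the probability does not depend on $u$. For $u\in S_{k-1}$ the left-hand side is zero. Hence, if $f$ is monotone,
\begin{equation}
\label{e:rule}
0\le \E\bigl[f(u|\bm T_k)\bigr]\le\E\bigl[f(u_k|\bm T_k)\bigr]\qquad\text{for all } u\in V.
\end{equation}

\subsection{Interpretation via conditional expectations}

The following comparison is equivalent to inequality~(19) in~\cite{Z}. It is the step for which we give a new argument.

\begin{lemma}
\label{l:comparison}
If $f$ is monotone, then $\E\bigl[f(\bm T_k+u_k)\bigr]\le f(S_r)$ for $1\le k\le r$.
\end{lemma}

\begin{proof}
Adjoin a dummy node $z\notin V$, and set $f(S+z)=f(S)$ for $S\subseteq V$. For $S\subseteq V+z$ with $|S|\le r$, let $\Phi(S)$ be the mean of $f$ over the $r$-sets in $V+z$ that contain $S$. We claim that
\begin{equation}
\label{e:identity}
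\Phi(S_{k-1}+u)=\E\bigl[f(\bm T_k+u)\bigr]\qquad\text{for all } u\in(V+z)\setminus S_{k-1}.
\end{equation}
Indeed, send each possible value $T$ of $\bm T_k$ to $T+u$ if $u\notin T$, and to $T+z$ if $u\in T$. In both cases the image has value $f(T+u)$. This map is a bijection onto the $r$-sets in $V+z$ containing $S_{k-1}+u$: its inverse deletes $z$ if $z$ is present, and deletes $u$ otherwise. This proves~\eqref{e:identity}.

By~\eqref{e:rule} and $f(z|\bm T_k)=0$, the largest of the numbers in~\eqref{e:identity} is attained at $u=u_k$, where it equals $\Phi(S_k)$. Their mean is $\Phi(S_{k-1})$, since a uniform $r$-set containing $S_{k-1}$ can be drawn by first adding a uniform new node and then completing uniformly. Thus $\Phi(S_{k-1})\le\Phi(S_k)$ at every step, and
\[
\E\bigl[f(\bm T_k+u_k)\bigr]=\Phi(S_k)\le\Phi(S_r)=f(S_r).\qedhere
\]
\end{proof}

\begin{remark}
Without the dummy node, the method of conditional expectations would maximize $\E[f(\bm T_k+u)\mid u\notin\bm T_k]$. This differs from $\phi(u|S_{k-1})$ by the term $\E[f(\bm T_k)\mid u\notin\bm T_k]$, which in general depends on $u$. The sets containing $z$ account for that term.
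\end{remark}

\section{Optimality Bound for Submodular Objectives}
\label{s:bound}

\subsection{The approximation guarantee}

We now add the hypothesis of diminishing returns.

\begin{definition}
The function $f$ is \emph{submodular} if, for all $S\subseteq T\subseteq V$ and $u\in V\setminus T$,
\begin{equation}
\label{e:submodular}
f(u|T)\le f(u|S).
\end{equation}
\end{definition}

If $f$ is also monotone, then~\eqref{e:submodular} holds for $u\in T$ as well, because its left-hand side vanishes.

\begin{theorem}[{Zigliotto~\cite[Thm.~2]{Z}}]
\label{t:main}
Let $f$ be nonnegative, monotone and submodular, with $f(\varnothing)=0$. Then every output $S_r$ of Algorithm~\ref{a:pagtc} satisfies
\[
f(S_r)\ge\frac{r}{2r-1}\,f(S^*)\ge\frac12\,f(S^*).
\]
\end{theorem}

\begin{proof}
Fix $k$ and add the nodes of $S^*$ to $\bm T_k$ one at a time. By monotonicity and~\eqref{e:submodular},
\[
f(S^*)\le f(\bm T_k\cup S^*)\le f(\bm T_k)+\sum_{u\in S^*}f(u|\bm T_k).
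\]
Taking expectations, we get
\begin{align*}
f(S^*)&\le\E\bigl[f(\bm T_k)\bigr]+r\,\E\bigl[f(u_k|\bm T_k)\bigr]
  &&\text{by~\eqref{e:rule}}\\
&=\E\bigl[f(\bm T_k+u_k)\bigr]+(r-1)\,\E\bigl[f(u_k|\bm T_k)\bigr]\\
&\le f(S_r)+(r-1)\,f(u_k|S_{k-1})
  &&\text{by Lemma~\ref{l:comparison} and~\eqref{e:submodular}.}
\end{align*}
Now sum over $k=1,\dots,r$. The increments $f(u_k|S_{k-1})$ add up to $f(S_r)$, so $r f(S^*)\le(2r-1)f(S_r)$. The second inequality of the statement holds because $f(S^*)\ge0$.
\end{proof}

\subsection{A worst-case example}

The constant $r/(2r-1)$ is familiar as the worst-case ratio of local search by single exchanges~\cite{NWF}. The next example, which is independent of the proof above, shows that it is also the worst-case ratio of Algorithm~\ref{a:pagtc}, however ties are broken. For $r=1$ the constant is $1$ and there is nothing to show.

\begin{example}
\label{x:tight}
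Let $r\ge2$ and $1/(2r-1)<c\le1/r$. Set $c'=\bigl(1-c(r-1)\bigr)/r$, so that $0<c'<c$. Let $V$ be the disjoint union of a set $A$ of $r$ nodes and a set $B$ of $m>2r^2/(c-c')$ nodes. Writing $a=|S\cap A|$, $b=|S\cap B|$ and $x_+=\max\{x,0\}$, define
\[
f(S)=1-\Bigl(1-\frac ar\Bigr)(1-cb)_+.
\]
Then $f(\varnothing)=0$, and $0\le f\le 1=f(A)$. The marginal contributions are
\[
f(u|S)=
\begin{cases}
(1-cb)_+/r & \text{if } u\in A\setminus S,\\[.5ex]
(1-a/r)\min\{c,(1-cb)_+\} & \text{if } u\in B\setminus S.
\end{cases}
\]
They lie in $[0,1]$ and are nonincreasing in $a$ and $b$, so $f$ is monotone and submodular.

Suppose that $S_{k-1}\subseteq B$, let $u\notin S_{k-1}$, and draw uniformly one of the sets $T$ in the definition of $\phi(u|S_{k-1})$. Each node of $A$ lies in $T$ with probability at most $(r-k)/(m+r-k)\le r/m$, so $T\subseteq B$ with probability at least $1-r^2/m$. On this event $a=0$ and $b=r-1$, so $1-cb\ge c$, and $f(u|T)$ equals $c'$ for $u\in A$ and $c$ for $u\in B$. The score $\phi(u|S_{k-1})$ is therefore within $r^2/m<(c-c')/2$ of $c'$ or of $c$, respectively, which forces $u_k\in B$.

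By induction $S_r\subseteq B$, and hence $f(S_r)/f(S^*)=rc$. This ratio tends to $r/(2r-1)$ as $c$ decreases to $1/(2r-1)$.
\end{example}

\section{Conclusions and Future Work}
\label{s:conclusions}

For a monotone objective, the PAGTC algorithm derandomizes the uniform choice of $r$ nodes from the network enlarged by one dummy node. This observation reduces the $r/(2r-1)$ guarantee to a bijection and a three-line estimate, and Example~\ref{x:tight} shows that no larger constant is valid.

Two questions are left open here. The first is whether the ratio improves on narrower classes of objectives, such as the facility location functions of~\cite{Z}. The second concerns complex contagion, where the objectives are monotone but not submodular. The inequalities $\Phi(S_0)\le\dots\le\Phi(S_r)=f(S_r)$ still hold there, and it would be useful to know on which networks they lead to a guarantee relative to the optimum.

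\end{document}
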